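# Approximation thresholds for polynomial decision rules in adjustable robust linear programs with box uncertainties and fixed recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a best polynomial decision rule of fixed degree can be approximated in polynomial time, for two-stage adjustable robust linear programs with fixed recourse and a $q$-dimensional box uncertainty set. Approximation is measured by the factor by which the box must be shrunk. Separable rules give exactly the worst-case value of affine rules. For general quadratic rules, a semi-definite program (SDP) attains the factor $(1+o(1))\sqrt{\ln q}$, and $(1-\varepsilon)\sqrt{\ln q}$ is unattainable unless NP has quasi-polynomial-time algorithms. Under the same assumption, the threshold for cubic rules has order $\sqrt{\ln q}$. For each fixed degree $k\ge4$, affine rules attain $2\sqrt{kq}$, and $q^{1/2-\varepsilon}$ is unattainable unless P = NP. The lower bounds come from a polynomial-size symmetrization which prevents the decision-maker from avoiding a prescribed hard polynomial.

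**Keywords** Adjustable robust linear optimization · Polynomial decision rules · Semi-definite programs · Hardness of approximation

**Mathematics Subject Classification** 90C17 · 90C22 · 90C60 · 68Q17

## 1 Introduction

In adjustable robust optimization, some decisions are taken after the uncertain data have been observed. Such problems are usually made tractable by restricting these decisions to a class of functions, called decision rules. Affine rules were introduced for this purpose in [6]. Quadratic and separable rules are studied in [5, 21, 22], and a sum-of-squares hierarchy for polynomial rules in [9]. Approximation guarantees such as [8] concern covering problems and compare a simple rule with the fully adjustable optimum.

Chuong, Jeyakumar, Li and Woolnough [12] obtained an exact SDP for separable quadratic decision rules (QDRs) over boxes. They left general QDRs aside because quadratic optimization over a box is NP-hard, and proposed separable polynomial rules as the next step. This raises a basic question: how much of the benefit of nonlinear rules can an efficient algorithm recover?

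The hardness of testing a given polynomial does not answer this question. The nonlinear terms of a rule are decision variables, so an algorithm may choose easy ones. For example, if the constraints read $-b\le Dz+By(z)\le b$ on a centred box, then the odd part of any feasible QDR is a feasible affine rule. To our knowledge, the approximability of the best rule of a given degree has not been determined for any degree above one.

We answer the question for fixed recourse. An *$\alpha$-approximation* matches the cost of the best rule in a class, while protecting against the box shrunk by the factor $\alpha$. Write QP for deterministic time $2^{(\log N)^{O(1)}}$. For every fixed $\varepsilon>0$ we prove the following.

| Class of rules | Attained in polynomial time | Not attainable | Assumption |
|---|---|---|---|
| separable | $1$, by affine rules | | |
| degree $2$ | $(1+o(1))\sqrt{\ln q}$ | $(1-\varepsilon)\sqrt{\ln q}$ | NP $\not\subseteq$ QP |
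| degree $3$ | $(3+o(1))\sqrt{\ln q}$ | $(1-\varepsilon)\sqrt{\ln q}$ | NP $\not\subseteq$ QP |
| fixed degree $k\ge4$ | $2\sqrt{kq}$, by affine rules | $q^{1/2-\varepsilon}$ | P $\ne$ NP |

Our contributions are as follows.

(i) We construct programs of polynomial size in which every feasible rule of bounded degree can be averaged into a rule that only rescales monomials (Theorem 4.2). The recourse variables can then no longer be used to avoid a hard polynomial.

(ii) We deduce that, from degree four onwards, no polynomial-time method improves the worst-case exponent attained by affine rules, unless P = NP. This holds even if the method may return a rule of any larger fixed degree.

(iii) We find the threshold for general QDRs, including its leading constant, assuming NP $\not\subseteq$ QP. We also show that the SDP attaining it can tolerate a box $\sqrt q$ times larger than any separable rule can.

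The order $\sqrt{\log q}$ of the upper bound for QDRs already follows from the approximate S-lemma [7]. The underlying rounding goes back to [11, 18]. The relevant Grothendieck constant has order $\log q$ [1], and is studied further in [23]. For Boolean quadratic maximization, quasi-NP-hardness within $(\log q)^\gamma$, for some $\gamma>0$, was proved in [2]; see also [15]. A sharp threshold needs more, so we prove the two estimates on quadratic forms that we use. The equivalence of separable and affine rules is elementary, and a related result for piecewise affine rules appears in [20].

Section 2 gives tractable consequences of non-negativity over boxes, and Section 3 turns them into algorithms. Section 4 proves the lower bounds. Section 5 treats inventory-production management, and Section 6 concludes. The Appendix contains the reduction for Boolean quadratic forms.

## 2 Tractable representations of non-negativity over boxes

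Consider the adjustable robust linear program

$$
\inf_{x,\,y(\cdot)}\big\{c^Tx \;\big|\; A(z)x+By(z)\le d(z)\quad \forall z\in[-\rho,\rho]^q\big\}. \tag{P$_\rho$}
$$

Here $A(\cdot)$ and $d(\cdot)$ are affine, $B$ is fixed, and all data are rational. Any box can be brought to this form by an affine change of variables. A worst-case second-stage cost is included through an epigraph variable.

Let $X_k(\rho)$ be the set of $x$ that are feasible with some polynomial rule of degree at most $k$. Let $X_{\rm sep}(\rho)$ be the corresponding set for separable rules $y(z)=\sum_j y^j(z_j)$, where the functions $y^j$ are arbitrary.

An *$\alpha$-approximation algorithm for degree $k$* receives an instance and a cost bound $t$. It must do one of the following:

- return $x$ with $c^Tx\le t$ and a rule of degree at most $k$ that together are feasible for (P$_{1/\alpha}$);
- assert correctly that no $x\in X_k(1)$ satisfies $c^Tx\le t$.

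Put $\mathcal V=\{-1,1\}^q$ and $u^S=\prod_{j\in S}u_j$. Every function on $\mathcal V$ has a unique multilinear expansion

$$
f=\sum_S\hat f(S)u^S=\sum_s f^{(s)},
$$

where $f^{(s)}$ collects the terms with $|S|=s$. A multilinear polynomial is non-negative on $[-1,1]^q$ if and only if it is non-negative on $\mathcal V$.

Write a multilinear quadratic as $f(u)=(1,u)^TM(f)(1,u)$. Here $M(f)$ is symmetric, $M(f)_{00}=f^{(0)}$, and the other diagonal entries vanish. We say that $f$ has a *semi-definite certificate* if

$$
M(f)+\operatorname{diag}(\mu)\succeq0\quad\text{for some }\mu\text{ with }\textstyle\sum_j\mu_j=0. \tag{2.1}
$$

This implies $f\ge0$ on $\mathcal V$. By SDP duality, (2.1) is equivalent to $\langle M(f),Y\rangle\ge0$ for all correlation matrices $Y$, that is, all $Y\succeq0$ with unit diagonal.

Let $K_q$ be the least constant such that

$$
\max_Y\langle Q,Y\rangle\le K_q\max_{u\in\mathcal V}u^TQu \tag{2.2}
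$$

for every symmetric $q\times q$ matrix $Q$ with zero diagonal, where $Y$ ranges over correlation matrices. The left side is unchanged if we allow all $Y\succeq0$ with diagonal entries at most one.

**Lemma 2.1** *If $\ln q>6$, then $K_q\le(\ln q+4\ln\ln q)/(1-6/\ln q)$.*

*Proof* Normalize $\max_{\mathcal V}u^TQu=1$, and let $Y$ attain the left side $K$ of (2.2). Put

$$
\delta=1/\ln q,\qquad T^2=\ln q+4\ln\ln q,\qquad \eta=e^{-T^2/2}.
$$

Thus $q\eta^2=\delta^4$. Let $g\sim N(0,Y)$, and let $g-h$ be its coordinatewise truncation to $[-T,T]$. Then $\Pr(h_j\ne0)\le\eta$ and $\mathbb E h_j^2\le\eta$.

Let $\mathcal E$ be the event that $h$ has at most $q\eta/\delta^2$ non-zero entries. Markov's inequality gives $\Pr(\mathcal E^c)\le\delta^2$. By Cauchy–Schwarz, for every $w$,

$$
\mathbb E\big[(w^Th)^2\mathbf 1_{\mathcal E}\big]\le\frac{q\eta^2}{\delta^2}\|w\|_2^2=\delta^2\|w\|_2^2,
\qquad
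\mathbb E\big[g_j^2\mathbf 1_{\mathcal E^c}\big]\le\sqrt3\,\delta .
$$

Set $Z=\mathbb E[(g-h)(g-h)^T\mathbf 1_{\mathcal E}]$. Since $\|g-h\|_\infty\le T$, we have $\langle Q,Z\rangle\le T^2$. The inequalities

$$
(1-\delta)a^2-b^2/\delta\le(a-b)^2\le(1+\delta)a^2+(1+1/\delta)b^2
$$

give $Z_{jj}\ge1-4\delta$ and $R:=(1+\delta)Y+2\delta I-Z\succeq0$. Hence $R_{jj}\le7\delta$, and

$$
(1+\delta)K=\langle Q,Z\rangle+\langle Q,R\rangle\le T^2+7\delta K. \qquad\square
$$

**Theorem 2.2** (Non-negativity after rescaling) *Let $f$ be multilinear and non-negative on $\mathcal V$.*

(a) *If $\deg f\le k$ and $0<\rho\le1/(2\sqrt{kq})$, then $f^{(0)}+\rho f^{(1)}\ge0$ on $\mathcal V$.*

(b) *If $\deg f\le3$, then $f^{(0)}+\frac13f^{(1)}+\frac13f^{(2)}\ge0$ on $\mathcal V$.*

(c) *If $\deg f\le2$ and $0<\rho\le1/(1+\sqrt{K_q})$, then $f^{(0)}+\rho f^{(1)}+\rho^2f^{(2)}$ has a semi-definite certificate.*

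*Proof* (a) We may assume $\mathbb Ef=1$ for the uniform measure on $\mathcal V$, and $f^{(1)}(u)=a^Tu$ with $a\neq0$. Polynomials of degree at most $k$ satisfy $(\mathbb Ef^2)^{1/2}\le e^k\,\mathbb E|f|$ [19, Theorem 9.22]. Put $\ell(u)=a^Tu/\|a\|_2$. For $\tau>0$, the entropy inequality and Jensen's inequality give

$$
\tau\|a\|_2=\tau\,\mathbb E[f\ell]\le\mathbb E[f\ln f]+\ln\mathbb Ee^{\tau\ell}\le\ln\mathbb Ef^2+\tau^2/2\le2k+\tau^2/2.
$$

Taking $\tau=2\sqrt k$ yields $\|a\|_1\le\sqrt q\,\|a\|_2\le2\sqrt{kq}$.

(b) The stated polynomial equals $\frac19f(-u)+\frac89f(u/2)$.

(c) Write $f=\sigma+a^Tu+u^TQu$, and take a correlation matrix $\begin{pmatrix}1&m^T\\ m&Y\end{pmatrix}$. For $u\in\mathcal V$, both points $\rho(m\pm\sqrt{K_q}\,u)$ lie in the unit box. Averaging $f$ over them gives

$$
\sigma+\rho a^Tm+\rho^2m^TQm+\rho^2K_q\,u^TQu\ge0.
$$

The matrix $Y-mm^T$ is positive semidefinite with diagonal at most one. Applying (2.2) to $-Q$ gives $K_q\min_u u^TQu\le\langle Q,Y-mm^T\rangle$. Hence $\sigma+\rho a^Tm+\rho^2\langle Q,Y\rangle\ge0$, which is the dual form of (2.1). $\square$

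## 3 LP and SDP approximations under box uncertainties

For a multilinear QDR, denote the $i$th slack on the box of radius $\rho$ by

$$
f_i(u)=\big[d(\rho u)-A(\rho u)x-By(\rho u)\big]_i,\qquad u\in[-1,1]^q.
$$

The matrix $M(f_i)$ is affine in $x$ and the coefficients of $y$. We associate with (P$_\rho$) the program

$$
\inf_{x,\,y,\,\mu^i}\Big\{c^Tx\;\Big|\;M(f_i)+\operatorname{diag}(\mu^i)\succeq0,\ \ \textstyle\sum_j\mu^i_j=0\ \text{ for all }i\Big\}. \tag{SDP$_\rho$}
$$

Let $X_{\rm SDP}(\rho)$ be its set of feasible $x$. Clearly $X_{\rm SDP}(\rho)\subseteq X_2(\rho)$. The set $X_1(\rho)$ has the usual linear programming (LP) description of polynomial size [6].

**Theorem 3.1** (Upper bounds) *Put $\rho_q=1/(1+\sqrt{K_q})$. Then:*

(a) *$X_{\rm sep}(\rho)=X_1(\rho)$ for all $\rho>0$;*

(b) *$X_2(1)\subseteq X_{\rm SDP}(\rho_q)$ and $X_3(1)\subseteq X_{\rm SDP}(\rho_q/3)$;*

(c) *$X_k(1)\subseteq X_1\big(1/(2\sqrt{kq})\big)$ for all $k\ge1$.*

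*Proof* Let $(x,y)$ be feasible for (P$_1$), with slack vector $f$. Expand $y$ and $f$ on $\mathcal V$. Given numbers $\theta_0=1$, $\theta_1=\rho$, $\theta_2,\theta_3,\dots$, define a multilinear rule by

$$
\tilde y(\rho u)=\sum_s\theta_s\,y^{(s)}(u).
$$

Since $d(z)-A(z)x$ is affine in $z$ and $B$ is fixed, the slack of $(x,\tilde y)$ at $\rho u$ is

$$
\sum_s\theta_s\,f^{(s)}(u). \tag{3.1}
$$

If $y$ is separable, then $y^{(s)}=0$ for $s\ge2$. Taking all $\theta_s=1$ produces a feasible affine rule. This proves (a) for the unit box, and hence for every box.

The other inclusions follow by applying Theorem 2.2 to each component of (3.1). For cubic rules, part (b) of that theorem gives $X_3(1)\subseteq X_2(1/3)$, and we then apply the quadratic case to the smaller box. $\square$

**Remark 3.2** (Bit complexity) Exact solution of an SDP is not needed. Fix a rational $\rho\le\rho_q$ using Lemma 2.1. Consider the polyhedron defined by the cost bound and the inequalities $\langle M(f_i),Y\rangle\ge0$, where $Y$ ranges over correlation matrices with entries in $q^{-6}\mathbb Z$. It contains every solution of (SDP$_\rho$) meeting the cost bound, and each inequality has polynomial encoding length.

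At a query point, let $N_i$ be minus the off-diagonal part of $M(f_i)$. The maximum of $\langle N_i,Y\rangle$ is at least the largest absolute entry of $N_i$. For large $q$, we can therefore find a grid matrix within relative error $1/q$ of this maximum: solve approximately, mix with $q^{-4}I$, and round.

Either this gives a violated inequality, or every $f_i^{(0)}+(1-1/q)(f_i^{(1)}+f_i^{(2)})$ has a semi-definite certificate. In the latter case, (3.1) gives a feasible QDR at radius $(1-1/q)\rho$. The ellipsoid method for rational polyhedra [14, Chapter 6] finds such a point, or proves the polyhedron empty, in polynomial time. This establishes the upper bounds in the table.

## 4 Symmetrized programs and matching lower bounds

Our aim is to force a rule to use the monomials $z^S$ themselves, up to one scale factor for each degree. Averaging over all signed permutations would do this, but would require exponentially many constraints. We use a small weighted subset instead. The support reduction below follows the idea of Koller and Megiddo [16].

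**Lemma 4.1** *Fix $t$. In time polynomial in $q$, one can construct a probability distribution on a set $G$ of signed $q\times q$ permutation matrices with the following property. Every polynomial of degree at most $t$ in the matrix entries has the same mean as under the uniform distribution on all signed permutations.*

*Proof* Let $H_i$ be the group of signed permutations acting on the first $i$ coordinates, and put $R(g)=\bigoplus_{s=0}^tg^{\otimes s}$. Suppose that a distribution on $H_{i-1}$ gives the same mean of $R$ as the uniform one. Multiply it on the left by an independent uniform choice among $2i$ coset representatives of $H_{i-1}$ in $H_i$. Since $R$ is multiplicative, the result has the uniform mean of $R$ on $H_i$.

Matching this mean is a system of at most $(t+1)q^{2t}$ linear equations in non-negative weights. Its coefficients lie in $\{0,\pm1\}$, and its right sides have common denominator $2^ii!$. Replace the distribution by a basic feasible solution on the current support. Both the support and the encoding length remain polynomial. Repeat for $i=1,\dots,q$. $\square$

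**Theorem 4.2** (Symmetrized programs) *Fix $e\ge2$ and $k\ge1$. Given rational multilinear polynomials $f_1,\dots,f_J$ of degree at most $e$ in $q\ge e$ variables, one can construct in polynomial time a system $By\le d(z)$ with these properties.*

(a) *If every $f_l$ is non-negative on $\mathcal V$, then a rule of degree at most $e$ is feasible on $[-1,1]^q$.*

(b) *If a rule of degree at most $k$ is feasible on $[-\rho,\rho]^q$, then there are numbers $\theta_0=1$, $\theta_1=\rho$, $\theta_2,\dots,\theta_e$, with $\theta_s=0$ for $s>k$, such that*

$$
\sum_{s=0}^e\theta_s f_l^{(s)}(u)\ge0\qquad\text{for all }u\in\mathcal V,\ l=1,\dots,J. \tag{4.1}
$$

*Proof* Take $G$ from Lemma 4.1 with $t=k+e$. Introduce a recourse variable $y_S$ for every $S$ with $2\le|S|\le e$. For each $l$ and each $g\in G$, put $f=f_l\circ g$ and impose

$$
\hat f(\emptyset)+\sum_j\hat f(\{j\})z_j+\sum_{2\le|S|\le e}\hat f(S)\,y_S\ge0. \tag{4.2}
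$$

The rule $y_S(z)=z^S$ turns the left side into $f_l(gz)$. This proves (a).

For (b), fix $l$ and $u\in\mathcal V$. Evaluate constraint $(l,g)$, with the given rule, at $z=\rho g^Tu$. The result is a polynomial of degree at most $k+e$ in the entries of $g$, and it is non-negative on $G$. By Lemma 4.1, its mean over all signed permutations is non-negative.

To compute this mean, write $(gz)_j=\epsilon_jz_{\pi(j)}$. Then

$$
f_l(gz)=\sum_S\hat f_l(S)\,\epsilon^Sz^{\pi(S)},\qquad (g^Tu)_{\pi(j)}=\epsilon_ju_j.
$$

The constant and linear terms of (4.2) contribute $f_l^{(0)}+\rho f_l^{(1)}(u)$. Let $Y_S(v)=y_S(\rho v)$ for $v\in\mathcal V$. A set $S$ with $|S|\ge2$ contributes

$$
\hat f_l(S)\,\epsilon^S\sum_{S'}\hat Y_{\pi(S)}(\pi(S'))\,\epsilon^{S'}u^{S'}.
$$

Averaging over $\epsilon$ leaves only $S'=S$. Averaging over $\pi$ then gives $\theta_{|S|}\hat f_l(S)u^S$, where

$$
\theta_s=\binom qs^{-1}\sum_{|S|=s}\hat Y_S(S).
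$$

These numbers depend on neither $l$ nor $u$, and they vanish for $s>k$. $\square$

**Example 4.3** (Separable versus general QDRs) Let $q=a^2$ with $a\ge2$ an integer. Apply Theorem 4.2, with $e=2$ and $k=1$, to the multilinear expansion of $(a+\sum_ju_j)^2$.

Under the rule $y_S=z^S$, each slack agrees on $\mathcal V$ with the square of an affine function. Hence (SDP$_1$) is feasible. For an affine rule, (4.1) at $u=(-1,\dots,-1)$ reads $2q-2a\rho q\ge0$. By Theorem 3.1(a), no separable rule is feasible beyond radius $1/\sqrt q$. By Theorem 3.1(c), this gap has the largest possible order.

We now turn to degree four. Deciding non-negativity of a quartic form is a classical hard problem [17]. We replace each variable of such a form by a long sum of uncertain parameters and apply Theorem 4.2.

**Theorem 4.4** (Degree four and above) *Fix $k\ge4$ and $0<\varepsilon<1/2$. Unless* P = NP, *no polynomial-time algorithm distinguishes the following cases for a system $By\le d(z)$:*

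- *a quartic rule is feasible on $[-1,1]^q$;*
- *no rule of degree at most $k$ is feasible at radius $q^{-1/2+\varepsilon}$.*

*In particular, unless* P = NP, *degree $k$ has no polynomial-time $q^{1/2-\varepsilon}$-approximation.*

*Proof* We reduce from positive one-in-three satisfiability, which is NP-complete [13]. An instance asks for $w_1,\dots,w_N\in\{-1,1\}$ such that each of a list of triples $\{i,j,l\}$ contains exactly one $+1$. Define the quartic forms

$$
W(w)=\sum_{i=1}^N(w_i^2-w_0^2)^2+w_0^2\sum_{\{i,j,l\}}(w_i+w_j+w_l+w_0)^2,\qquad F=9W-w_0^4.
$$

A solution $w^*$, extended by $w_0^*=1$, has $F(w^*)=-1$.

If there is no solution, then $F\ge0$ on $\mathbb R^{N+1}$. To see this, it suffices by homogeneity to take $w_0=1$. If some $|w_i^2-1|\ge1/3$, then $W\ge1/9$. Otherwise each $w_i$ is within $1/3$ of its sign. For a triple violated by these signs, the rounded sum $w_i+w_j+w_l+1$ is a non-zero even integer, so $W\ge1$.

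Let $C\ge1$ be the sum of the absolute coefficients of $F$. Put

$$
D=\big(64C(N+1)\big)^{\lceil1/\varepsilon\rceil},\qquad q=(N+1)D,\qquad b=48CD,\qquad a=\big\lceil\sqrt{50CD}\,\big\rceil.
$$

Divide the $q$ coordinates into blocks $0,\dots,N$ of size $D$, and let $w_i(u)$ be the sum of block $i$. Apply Theorem 4.2, with $e=4$, to the multilinear expansions of

$$
F,\qquad w_0^4,\qquad w_0^2,\qquad (w_0^2-b)^2,\qquad (w_0-a)^2, \tag{4.3}
$$

each evaluated at $w(u)$. If there is no solution, all five are non-negative, so a quartic rule is feasible on the unit box.

Suppose now that $w^*$ is a solution and that a rule of degree at most $k$ is feasible at radius $\rho$. Take $\theta$ from (4.1). Let $u^*\in\mathcal V$ equal $w_i^*$ throughout block $i$. For a polynomial $p$ of degree at most four, define

$$
\Lambda(p)=\sum_s\theta_s\,(p\circ w)^{(s)}(u^*).
$$

This linear functional is non-negative on the five polynomials (4.3). Moreover,

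$$
\Lambda(1)=1,\qquad\Lambda(w_0)=\rho D,\qquad m_2:=\Lambda(w_0^2)=D+\theta_2D(D-1)\ge0.
$$

A quartic monomial in $w$ expands into $D^4$ products of four coordinates of $u$. At $u^*$, each product equals the value of the monomial at $w^*$. At most $6D^3$ products contain a repeated coordinate, and at most $3D^2$ reduce to a constant. Thus, for each quartic monomial $p$,

$$
|\Lambda(p)-\theta_4D^4p(w^*)|\le E:=6D^3(|\theta_4|+|\theta_2|)+3D^2. \tag{4.4}
$$

From $\Lambda(F)\ge0$ we get $\theta_4D^4\le CE$. From $\Lambda(w_0^4)\ge0$ we get $\theta_4D^4\ge-E$. Since $D\ge12C$, it follows that $6D^3|\theta_4|\le E/2$. Also $D^2|\theta_2|\le2(m_2+D)$. Consequently,

$$
E\le12D^3|\theta_2|+6D^2\le24Dm_2+30D^2.
$$

Using (4.4) once more,

$$
\Lambda(w_0^4)\le2CE\le bm_2+60CD^2.
$$

The fourth polynomial in (4.3) gives $2bm_2\le\Lambda(w_0^4)+b^2$. Hence $m_2\le b+\frac54D\le50CD\le a^2$. The fifth gives $2a\rho D\le m_2+a^2\le2a^2$. Therefore

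$$
\rho\le\frac aD\le8\sqrt{\frac CD}=\frac{8\sqrt{C(N+1)}}{\sqrt q}<q^{-1/2+\varepsilon}.
$$

The construction takes polynomial time. $\square$

For QDRs we use the following statement, proved in the Appendix.

**Proposition 4.5** *There is a deterministic reduction, running in time $2^{(\log N)^{O(1)}}$, that maps a 3-SAT formula of size $N$ to a rational symmetric zero-diagonal $q\times q$ matrix $Q$ and a rational number $\Gamma$. As $N\to\infty$, we have $q\to\infty$, $q/\Gamma\to\infty$ and $\Gamma\ge(1-o(1))\ln q$. Moreover:*

- *if the formula is unsatisfiable, then $\max_{\mathcal V}u^TQu\le1$;*
- *if it is satisfiable, then $\max_{\mathcal V}u^TQu\ge\Gamma$.*

**Theorem 4.6** (Degrees two and three) *Fix $k\ge2$ and $0<\varepsilon<1$. Unless* NP $\subseteq$ QP, *no polynomial-time algorithm distinguishes the following cases for a system $By\le d(z)$:*

- *a QDR is feasible on $[-1,1]^q$;*
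- *no rule of degree at most $k$ is feasible at radius $1/\big((1-\varepsilon)\sqrt{\ln q}\big)$.*

*In particular, unless* NP $\subseteq$ QP, *neither degree two nor degree three has a polynomial-time $(1-\varepsilon)\sqrt{\ln q}$-approximation.*

*Proof* Take $Q$ and $\Gamma$ from Proposition 4.5, and put $a=\lceil q/\sqrt\Gamma\rceil$. Apply Theorem 4.2, with $e=2$, to the multilinear expansions of

$$
1-u^TQu\qquad\text{and}\qquad\Big(a+\sum_ju_j\Big)^2.
$$

If the formula is unsatisfiable, both are non-negative, and a QDR is feasible on the unit box.

Suppose it is satisfiable and that a rule of degree at most $k$ is feasible at radius $\rho$. For the first polynomial, (4.1) gives $\theta_2\le1/\Gamma$. For the second, at $u=(-1,\dots,-1)$, it gives

$$
2a\rho q\le a^2+q+\theta_2(q^2-q)\le2a^2+q.
$$

Thus

$$
\rho\le\frac aq+\frac1{2a}=\frac{1+o(1)}{\sqrt\Gamma}\le\frac{1+o(1)}{\sqrt{\ln q}}.
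$$

A polynomial-time distinguishing algorithm would therefore decide 3-SAT in quasi-polynomial time. $\square$

**Remark 4.7** (Optimal values) The same lower bounds apply to multiplicative approximation of the optimal value on a fixed box. Multiply the constant terms in (4.2) by a first-stage variable $x\ge1$, and minimize $x$ subject to feasibility on the unit box. A feasible pair $(x,y)$ gives the rule $y(xz)/x$ for the original system at radius $1/x$. The optimal value is therefore $1$ in the first case of either theorem, and at least the corresponding factor in the second.

## 5 Applications: inventory-production management

In the inventory-production model of [6, 12], production in a given period may depend only on earlier demands. More generally, suppose that each component $y_r$ may depend only on a prescribed set $I_r$ of coordinates.

**Corollary 5.1** *Theorem 3.1 remains valid when all rules are required to respect the sets $I_r$.*

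*Proof* If $y_r$ depends only on $I_r$, then $\hat y_r(S)=0$ unless $S\subseteq I_r$. The transformation leading to (3.1) only rescales these coefficients. In the LP and the SDP, the restriction is imposed by fixing the forbidden coefficients at zero. $\square$

The separable SDP of [12] consequently has the same optimal value as the affine LP of [6], on every instance of that model. Separable polynomials of higher degree have this value too. The differences in simulated average cost in [12, Table 1] compare particular solutions with equal worst-case cost. Separable terms may improve average performance, but any worst-case improvement requires terms coupling different demands.

## 6 Conclusion and further work

For fixed recourse and box uncertainty, the approximability of polynomial decision rules changes sharply between degrees three and four. Up to degree three, one SDP loses only a factor of order $\sqrt{\ln q}$. Its leading constant is optimal for QDRs unless NP $\subseteq$ QP. From degree four onwards, the exponent $1/2$ attained by affine rules is optimal unless P = NP.

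Two questions remain. For cubic rules, we have only located the leading constant between $1$ and $3$. Also, our lower bounds concern polynomial rules of fixed degree, and do not determine the approximability of the fully adjustable problem. In particular, we do not know whether re-solving the second-stage LP allows an efficient algorithm to compete with quartic rules within $q^{1/2-\varepsilon}$.

## 7 Appendix: Proof of Proposition 4.5

We encode consistency by a linear subspace, as in [10], and amplify a norm inequality by the classical tensorization argument [4]. Penalizing the complement of a subspace and duplicating variables are devices also used for Grothendieck constants in [23].

By the PCP theorem [3], there is a constant $\gamma>0$ for which we may assume the following. Each clause contains three distinct variables, and either the formula is satisfiable or every assignment violates at least a fraction $\gamma$ of the clauses. Let $V$ be the set of clauses, and assume $N=|V|$ is large. Expectations over finite sets are uniform.

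**Step 1: A subspace with a constant gap.** Index $\mathbb R^7$, for each clause $v$, by its satisfying assignments. Let $\mathcal X$ consist of all families $(p_v)_{v\in V}$ in $\mathbb R^7$ satisfying two conditions:

- all $p_v$ have the same coordinate sum $\sigma$;
- for each variable, the sum of the entries that set it true is the same in every clause containing it.

A satisfying assignment gives a member of $\mathcal X$ in which every $p_v$ is a coordinate vector. We claim that, for some constant $\beta>0$, unsatisfiability implies

$$
\mathbb E_v\|p_v\|_4^4\le(1-\beta)\,\mathbb E_v\|p_v\|_2^4\qquad\text{for all }p\in\mathcal X. \tag{7.1}
$$

On the unit sphere, $\|p\|_4=1$ only at signed coordinate vectors. By compactness, there is $0<\eta<1$ such that $\|p_v\|_4^4>(1-\eta)\|p_v\|_2^4$ implies

$$
\|p_v-\sigma e_a\|_1<|\sigma|/2\ \text{ for some }a,\qquad\|p_v\|_2\le2|\sigma|.
$$

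Call $v$ *peaked* if $\|p_v\|_4^4>(1-\eta)\|p_v\|_2^4$. If $\sigma=0$, no clause is peaked, and (7.1) holds for any $\beta\le\eta$.

Otherwise scale to $\sigma=1$. Set a variable true when its common sum exceeds $1/2$. This satisfies all peaked clauses, so at least a fraction $\gamma$ are not peaked. Since $\|p_v\|_2^2\ge1/7$, these clauses contribute some $U\ge\gamma/49$ to $\mathbb E_v\|p_v\|_2^4$. The peaked clauses contribute at most $16$. The difference between the two expectations in (7.1) is at least $\eta U$. This proves (7.1) with $\beta=\eta/(1+784/\gamma)$.

**Step 2: Amplification.** Put $T=\lceil\log_2N\rceil$, and choose $r=O(\log T)$ with $(1-\beta)^r\le T^{-20}$. An element of $\mathcal X^{\otimes r}$ is a family $(P_v)_{v\in V^r}$ of vectors in $\mathbb R^\kappa$, where $\kappa=7^r=T^{O(1)}$. Note that $|V^r|=e^{o(T^2)}$.

For a standard Gaussian vector $g$, we have $\|p\|_2^4=\frac13\mathbb E\langle p,g\rangle^4$. Applying linear functionals to all but one tensor factor leaves an element of $\mathcal X$. In the unsatisfiable case, we may therefore apply (7.1) to one factor at a time:

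$$
\mathbb E_v\|P_v\|_4^4\le\Big(\frac{1-\beta}3\Big)^r\mathbb E\langle P_v,g_1\otimes\dots\otimes g_r\rangle^4\le T^{-20}\,\mathbb E_v\|P_v\|_2^4. \tag{7.2}
$$

Here the $g_i$ are independent standard Gaussian vectors. The last step uses $\mathbb E\langle P,g_1\otimes\dots\otimes g_r\rangle^4\le3^r\|P\|_2^4$. This follows by integrating over $g_r$, applying Minkowski's inequality, and using induction.

**Step 3: A small test set.** We construct a multiset $\Xi\subseteq\{-1,1\}^\kappa$ of size at most $e^{T^2/2+o(T^2)}$ such that $\mathbb E_{\xi\in\Xi}\,\xi\xi^T=I$ and

$$
\|p\|_2=1,\quad\|p\|_\infty\le T^{-2}\quad\Longrightarrow\quad\max_{\xi\in\Xi}\langle p,\xi\rangle\ge T-1. \tag{7.3}
$$

For such a vector $p$, consider independent signs with means $(T+\sqrt T)p_a$. By Chebyshev's inequality, they satisfy $\langle p,\xi\rangle\ge T$ with probability at least $1-1/T$. Their relative entropy with respect to uniform signs is $T^2/2+O(T^{3/2})$. If $\pi$ is the uniform probability of the same event, the data-processing inequality gives

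$$
(1-1/T)\ln(1/\pi)-\ln2\le T^2/2+O(T^{3/2}).
$$

Thus $\pi\ge\pi_0$ for a computable number $\pi_0=e^{-T^2/2-O(T^{3/2})}$ independent of $p$.

Each such $p$ is within $\ell_1$-distance $1/2$ of a grid point $\tilde p\in\kappa^{-1}\mathbb Z^\kappa\cap[-1,1]^\kappa$. Consider all sets $\{\xi:\langle\tilde p,\xi\rangle\ge T-\frac12\}$, over grid points $\tilde p$, that have density at least $\pi_0$. The greedy algorithm meets all of them using at most $1+\kappa\ln(2\kappa+1)/\pi_0$ points, in time $2^{T^{O(1)}}$. These points satisfy (7.3).

Finally, take $\kappa$ columns of a Sylvester–Hadamard matrix of order at most $2\kappa$, and multiply every chosen point coordinatewise by every row. This retains the chosen points and gives $\mathbb E\,\xi\xi^T=I$.

**Step 4: The quadratic form.** Let $n=|V^r|\,|\Xi|$. Identify $\mathbb R^n$ with the functions on $V^r\times\Xi$, with norm $\|f\|^2=\mathbb Ef^2$. Let $\Pi$ be the rational orthogonal projection onto the subspace of functions

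$$
h(v,\xi)=\langle P_v,\xi\rangle,\qquad P\in\mathcal X^{\otimes r}.
$$

Define

$$
\Phi(f)=\|\Pi f\|^2-nT^2\|f-\Pi f\|^2.
$$

If the formula is satisfiable, the subspace contains a sign vector, at which $\Phi=1$.

Suppose it is unsatisfiable, and let $f\in[-1,1]^n$ satisfy $\Phi(f)\ge0$. Then $\|f-\Pi f\|^2\le1/(nT^2)$. Thus $h=\Pi f$ satisfies $\|h\|_\infty\le1+1/T$, and $\|P_v\|_2^2=\mathbb E_\xi h(v,\xi)^2\le4$.

By (7.2), at most a fraction $16T^{-8}$ of the indices $v$ have $\|P_v\|_\infty>T^{-3}$. For every other $v$, either $\|P_v\|_2\le1/T$, or (7.3) applies to $P_v/\|P_v\|_2$. In both cases $\|P_v\|_2\le(1+1/T)/(T-1)$. Hence

$$
\Phi(f)\le\mathbb E_v\|P_v\|_2^2\le\Big(\frac{1+1/T}{T-1}\Big)^2+64T^{-8}\le\frac{1+5/T}{T^2}.
$$

To remove the diagonal, let each coordinate of $f$ be the average of its own block of $D=nT^5$ signs. There are $q=n^2T^5\le e^{(1+o(1))T^2}$ signs in total. On $\mathcal V$, write

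$$
\Phi(f(u))=\tau+u^TQ_0u,
$$

where $Q_0$ has zero diagonal. The constant $\tau$ is the mean over $\mathcal V$, so $|\tau|\le nT^2/D=T^{-3}$.

The maximum of $u^TQ_0u$ is therefore at least $1-T^{-3}$ in the satisfiable case, and at most $(1+6/T)/T^2$ in the unsatisfiable case. Set

$$
Q=\frac{T^2}{1+6/T}\,Q_0,\qquad\Gamma=\frac{T^2(1-T^{-3})}{1+6/T}.
$$

Then $\Gamma\ge(1-o(1))\ln q$ and $q/\Gamma\ge T^3$. All steps take time $2^{T^{O(1)}}$. $\square$

## References

1. Alon, N., Makarychev, K., Makarychev, Y., Naor, A.: Quadratic forms on graphs. Invent. Math. **163**, 499–522 (2006)
2. Arora, S., Berger, E., Hazan, E., Kindler, G., Safra, M.: On non-approximability for quadratic programs. In: Proceedings of FOCS (2005)
3. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
4. Beckner, W.: Inequalities in Fourier analysis. Ann. Math. **102**, 159–182 (1975)
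5. Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press (2009)
6. Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: Adjustable robust solutions of uncertain linear programs. Math. Program. **99**, 351–376 (2004)
7. Ben-Tal, A., Nemirovski, A., Roos, C.: Robust solutions of uncertain quadratic and conic-quadratic problems. SIAM J. Optim. **13**, 535–560 (2002)
8. Bertsimas, D., Goyal, V.: On the power and limitations of affine policies in two-stage adaptive optimization. Math. Program. **134**, 491–531 (2012)
9. Bertsimas, D., Iancu, D.A., Parrilo, P.A.: A hierarchy of near-optimal policies for multistage adaptive optimization. IEEE Trans. Autom. Control **56**, 2809–2824 (2011)
10. Briët, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. Theory Comput. **13** (2017)
11. Charikar, M., Wirth, A.: Maximizing quadratic programs: extending Grothendieck's inequality. In: Proceedings of FOCS (2004)
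12. Chuong, T.D., Jeyakumar, V., Li, G., Woolnough, D.: Exact SDP reformulations of adjustable robust linear programs with box uncertainties under separable quadratic decision rules via SOS representations of non-negativity. J. Glob. Optim. **81**, 1095–1117 (2021)
13. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
14. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
15. Khot, S., O'Donnell, R.: SDP gaps and UGC-hardness for Max-Cut-Gain. Theory Comput. **5**, 83–117 (2009)
16. Koller, D., Megiddo, N.: Constructing small sample spaces satisfying given constraints. SIAM J. Discrete Math. **7**, 260–274 (1994)
17. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
18. Nemirovski, A., Roos, C., Terlaky, T.: On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473 (1999)
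19. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
20. Thomä, S., Schiffer, M., Wiesemann, W.: A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. arXiv:2409.10295 (2024)
21. Woolnough, D., Jeyakumar, V., Li, G.: Exact conic programming reformulations of two-stage adjustable robust linear programs with new quadratic decision rules. Optim. Lett. **15**, 25–44 (2021)
22. Xu, G., Hanasusanto, G.A.: Improved decision rule approximations for multi-stage robust optimization via copositive programming. arXiv:1808.06231 (2018)
23. Quantitative bounds for graph Grothendieck constants. arXiv:2612.07169 (2026)
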